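\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\p}{{\bf p}}
\newcommand{\q}{{\bf q}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\cc}{{\bf c}}
\newcommand{\one}{{\bf 1}}

\begin{document}
\sloppy
\title{Interval Aggregations and $m$-ary Fano Codes:\\ Redundancy and NP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a source $\p=(p_1,\dots,p_n)$ with $p_1\ge\dots\ge p_n>0$, an $m$-ary Fano code cuts $\p$ into $m$ intervals whose weights $q_1,\dots,q_m$ minimize $\sum_{i<j}|q_i-q_j|$, and then recurses. We prove that, when $m$ is part of the input, this step is \emph{strongly NP-hard}, and that it needs time exponential in $m$ under the Exponential Time Hypothesis. We also analyze the resulting code, for this criterion and for every other strictly Schur-convex one, maximum entropy included. For $n\ge m\ge2$ the redundancy is less than $1-p_n$, as conjectured by Kraj\v{c}i, Liu, Mike\v{s} and Moser. For $m\ge3$ it is at most $1-(1-p_1)/(2\ln m)$. For fixed $m$ we determine it up to an error that vanishes with $p_1$; if $m\ge 3$, its worst case tends to $1-\log_m2$.
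\end{abstract}

\section{Introduction}
Fano's method \cite{Fano} builds a prefix code from the top down. Let $\p=(p_1,\dots,p_n)$, $n\ge2$, be a probability distribution with $p_1\ge\dots\ge p_n>0$, and let $m\ge2$ be the number of code letters. The list $\p$ is cut into $m$ blocks of \emph{consecutive} symbols, with weights $\q=(q_1,\dots,q_m)$ as even as possible. Each block receives its own code letter and is then treated in the same way. A block with fewer than $m$ symbols is cut into singletons. The quality of the code is measured by its \emph{redundancy}
$$R=\sum_{i=1}^np_i\,(l_i+\log_mp_i),$$
where $l_i$ is the length of the $i$-th codeword.

For $m\ge3$ one has to say what ``as even as possible'' means. Kraj\v{c}i, Liu, Mike\v{s} and Moser \cite{KLMM} minimize a multiple of
\begin{equation}\label{eq:gamma}
\Gamma(\q)=\sum_{i<j}|q_i-q_j|.
\end{equation}
They proved that
\begin{equation}\label{eq:conj}
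R\le1-p_n
\end{equation}
for $m=2,3$, and conjectured it for all $m$. Cicalese and Vaccaro \cite{CV} pointed out that no efficient way to minimize (\ref{eq:gamma}) was known. They showed that the entropy of $\q$ can instead be maximized by dynamic programming, and reported numerical evidence that this rule also yields (\ref{eq:conj}).

In this paper we settle the complexity of minimizing (\ref{eq:gamma}) and the validity of (\ref{eq:conj}) for both rules.

\begin{enumerate}
\item When $m$ is part of the input, minimizing (\ref{eq:gamma}) is strongly NP-hard, \emph{although the list is sorted and the blocks are intervals}. Up to polynomial factors it can be done in time $3^m$, and not in time $2^{o(m)}$ unless the Exponential Time Hypothesis (ETH) fails (Theorem~\ref{th:hard}).
\item For \emph{every} strictly Schur-convex criterion, every way of breaking ties, and every $m\ge3$,
\begin{equation}\label{eq:main}
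R\le1-\frac{1-p_1}{2\ln m}
\end{equation}
(Theorem~\ref{th:red}). For the same criteria and all $m\ge2$, the bound (\ref{eq:conj}) holds strictly whenever $n^n>m$, hence whenever $n\ge m$. If $n^n<m$, the uniform source violates it (Corollary~\ref{cor:conj}).
\item For the same criteria and fixed $m$, we have $R=\sum_ip_i\,g(1/p_i)+o(1)$ as $p_1\to0$, where $g$ is an explicit function that does not depend on the criterion (Theorem~\ref{th:asym}). For $m\ge3$ the worst case tends to $1-\log_m2$. Thus the factor $1/2$ in (\ref{eq:main}) cannot be raised above $\ln2=0.693\ldots$
\end{enumerate}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:bal} proves the structural property of optimal splits that underlies all three results. Section~\ref{sec:red} deals with the redundancy, and Section~\ref{sec:hard} with the complexity.

\section{Related work}\label{sec:related}
The binary Fano tree is a weight-balanced tree, whose cost was bounded by Rissanen \cite{Ris} and Horibe \cite{Hor}. From the binary theory, and from \cite{KLMM}, we take the idea of writing the redundancy as a sum over the nodes and paying for each term with the symbols adjacent to the cuts.

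The closest results on (\ref{eq:conj}) are those of \cite{CR20,CR21}. Cicalese and E.~Rossi \cite{CR20} introduced an efficiently computable splitting rule and proved (\ref{eq:conj}) for it when $m$ is small, or when all internal nodes have $m$ children. Cicalese and M.~Rossi \cite{CR21} then designed a greedy rule, taking $O(m\log n)$ time per node, with which they obtained (\ref{eq:conj}) for general $m$. It is therefore already known that \emph{some} top-down rule achieves (\ref{eq:conj}), leaving aside the case $n^n<m$, in which no prefix code does so on the uniform source. To our knowledge, the question remained open for the rule (\ref{eq:gamma}) of the conjecture and for the maximum entropy rule. Our analysis covers both. Moreover, the saving in (\ref{eq:conj}) is at most $1/n$, whereas the saving in (\ref{eq:main}) does not decay with $n$.

Bounds in terms of $p_1$ go back to Gallager's work on Huffman codes \cite{Gal}. Szewczyk \cite{Sze} recently proved $R<p_1+0.1302$ for binary Fano codes, and mentioned the $m$-ary case as a possible extension. Corollary~\ref{cor:lim} gives the exact limiting constant for each $m\ge3$.

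As for complexity, maximum entropy aggregation into \emph{arbitrary} classes is strongly NP-hard \cite{CGV}, but takes $O(n^2m)$ operations when the classes are intervals \cite{CV}. It was observed in \cite{CV} that minimizing (\ref{eq:gamma}) amounts to maximizing Massey's guessing entropy \cite{Mas}. Hence Theorem~\ref{th:hard} shows that the restriction to intervals does not make the guessing entropy tractable.

\section{Optimal splits are balanced}\label{sec:bal}
A \emph{list} is a non-increasing sequence of positive numbers, called \emph{items}. An \emph{$m$-split} divides a list into $m$ non-empty blocks $B_1,\dots,B_m$ of consecutive items. We write $q_i$ for the weight of $B_i$, $a_i$ for its first item, and $b_i$ for its last item. Thus $a_i\ge b_i\ge a_{i+1}$. A block with at least two items is \emph{composite}.

\begin{definition}
An $m$-split is \emph{balanced} if
\begin{equation}\label{eq:bal}
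q_i-b_i\le q_j\le q_i+a_{i+1}\qquad\mbox{for all }i<j.
\end{equation}
\end{definition}
In particular, a balanced split has $|q_i-q_j|\le b_i$ for all $i<j$, however far apart the two blocks are.

We need one notion from majorization theory \cite{MO}. A \emph{transfer} replaces two coordinates $x,y$ of a vector by $x-\delta,y+\delta$, where $0\le\delta\le x-y$. It is \emph{proper} if $0<\delta<x-y$. A function $\Phi$ is \emph{strictly Schur-convex} if no transfer increases it and every proper transfer decreases it. Examples are $\sum_iq_i^2$ and $\sum_iq_i\ln q_i$; minimizing the latter is the maximum entropy rule. Another example is $\Gamma$, because a proper transfer decreases $|x-y|$ and no transfer increases $|x-c|+|y-c|$, for any $c$.

\begin{lemma}\label{le:bal}
Every $m$-split that minimizes a strictly Schur-convex function $\Phi(\q)$ is balanced.
\end{lemma}
\begin{proof}
Suppose that the left inequality in (\ref{eq:bal}) fails for some pair. Keep $j$ and choose $i<j$ to maximize $q_i-b_i$. Then $q_i-b_i>q_j>0$, so $B_i$ is composite. Move all cuts between $B_i$ and $B_j$ one item to the left. The weights of $B_i$, of $B_k$ for $i<k<j$, and of $B_j$ become
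$$q_i-b_i,\qquad q_k+b_{k-1}-b_k,\qquad q_j+b_{j-1}.$$
We reach these weights by transfers out of coordinate $i$. For $k=i+1,\dots,j-1$ in turn, send $b_{k-1}-b_k$ to coordinate $k$. This is a transfer, since it leaves $q_i-b_i+b_k$ in coordinate $i$, which is at least $q_k$ by the choice of $i$. Finally, send $b_{j-1}>0$ to coordinate $j$. This leaves $q_i-b_i>q_j$, so the transfer is proper. Hence $\Phi$ has decreased, a contradiction.

Suppose now that the right inequality fails. Keep $j$ and choose $i<j$ to minimize $q_i+a_{i+1}$. Then $q_j>a_{i+1}\ge a_j$, so $B_j$ is composite. Move all cuts between $B_i$ and $B_j$ one item to the right. The weights become
$$q_i+a_{i+1},\qquad q_k-a_k+a_{k+1},\qquad q_j-a_j.$$
For $k=i+1,\dots,j-1$ in turn, send $a_k-a_{k+1}$ from coordinate $k$ to coordinate $i$. Just before this step, coordinate $i$ equals $q_i+a_{i+1}-a_k\le q_k+a_{k+1}-a_k$, so the step is a transfer. Finally, send $a_j$ from coordinate $j$. This transfer is proper because $q_i+a_{i+1}-a_j<q_j-a_j$. Again $\Phi$ has decreased.
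\end{proof}

We identify each node of a code tree with the list of items below it.

\begin{definition}
An $m$-ary code is \emph{balanced} if the children of each node with at least $m$ items form a balanced $m$-split, and each internal node with fewer than $m$ items has these items as its children. We call such nodes \emph{full} and \emph{short}, respectively. Nodes with one item are leaves.
\end{definition}

By Lemma~\ref{le:bal}, Fano's method produces a balanced code under any strictly Schur-convex criterion and any tie-breaking.

\section{The redundancy of balanced codes}\label{sec:red}
For a non-negative vector $\z=(z_1,\dots,z_m)$ with sum $|\z|$, let
$$f(\z)=\sum_{i=1}^mz_i\ln\frac{mz_i}{|\z|},$$
where zero coordinates contribute $0$. Let $\q^v$ be the vector of the weights of the children of a node $v$, padded with zeros if $v$ is short. The chain rule for entropy gives
\begin{equation}\label{eq:chain}
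R\ln m=\sum_{v\ {\rm internal}}f(\q^v).
\end{equation}
We put $\psi(z,\lambda)=z\ln(z/\lambda)-z+\lambda\ge0$ and $\kappa=2\ln2-1=0.386\ldots$

\begin{lemma}\label{le:f}
For all non-negative $\z,\z'$ and all $\lambda>0$:
\begin{enumerate}
\item[(a)] $f(\z+\z')\le f(\z)+f(\z')$;
\item[(b)] $f(\z)\le\sum_i\psi(z_i,\lambda)$;
\item[(c)] $f(\z)\le|\z|\ln m-(2\ln2)(|\z|-\max_iz_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the log-sum inequality. In (b), the difference of the two sides is $\psi(|\z|,m\lambda)$. Part (c) says that a distribution with largest probability $\mu$ has entropy at least $(2\ln2)(1-\mu)$ nats. If $\mu\ge1/2$, the entropy is at least the binary entropy of $\mu$, and the claim follows by concavity. If $\mu\le1/2$, the entropy is at least $-\ln\mu$. This suffices, because $-\ln\mu-(2\ln2)(1-\mu)$ is convex and vanishes at $1/2$ and at $1$.
\end{proof}

\begin{lemma}\label{le:node}
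If $m\ge3$, every balanced $m$-split satisfies
$$f(\q)\le\sum_{\substack{i<m\\|B_i|=1}}\Bigl(q_i\ln m-\frac{a_{i+1}}2\Bigr)+\kappa\sum_{\substack{i<m\\|B_i|\ge2}}b_i.$$
\end{lemma}
\begin{proof}
Let $\lambda=q_m$, and let $h$ be the number of items larger than $\lambda$. None of them lies in $B_m$. None lies in a composite block $B_i$ with $i<m$, since there $a_i\le q_i-b_i\le\lambda$. So they form the singleton blocks $B_1,\dots,B_h$, with $h<m$. Let
$$\z=(q_1-\lambda,\dots,q_h-\lambda,0,\dots,0).$$
We have $a_{i+1}=q_{i+1}$ for $i<h$, and $a_{h+1}\le\lambda$. Hence $\sum_{i\le h}a_{i+1}\le h\lambda+\sum_{i=2}^hz_i$. By Lemma~\ref{le:f}(c),
\begin{align*}
f(\z)&\le\sum_{i\le h}q_i\ln m-h\lambda\ln m-(2\ln2)\sum_{i=2}^hz_i\\
&\le\sum_{i\le h}\Bigl(q_i\ln m-\frac{a_{i+1}}2\Bigr).
\end{align*}
By Lemma~\ref{le:f}(a), and by (b) applied to $\q-\z$,
$$f(\q)\le f(\z)+\sum_{h<i<m}\psi(q_i,\lambda).$$
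Fix $h<i<m$ and write $\lambda=q_i(1+t)$. Then $|t|\le b_i/q_i$ and $\psi(q_i,\lambda)=q_i(t-\ln(1+t))$. If $B_i$ is a singleton, then $0\le t\le1$, and
$$\psi(q_i,\lambda)\le(1-\ln2)q_i\le(\ln m-\tfrac12)q_i\le q_i\ln m-\frac{a_{i+1}}2.$$
If $B_i$ is composite, then $|t|\le1/2$. On this range $t-\ln(1+t)\le\kappa|t|$, since the left side is convex and the inequality holds at $t=0,\pm1/2$. Thus $\psi(q_i,\lambda)\le\kappa b_i$.
\end{proof}

We shall also use the cruder bound
\begin{equation}\label{eq:crude}
f(\q)\le(\ln m)\sum_{i<m}b_i,
\end{equation}
which holds for every balanced split and every $m\ge2$. For $m\ge3$ it follows from Lemma~\ref{le:node}. For $m=2$, Lemma~\ref{le:f}(c) gives $f(\q)\le|q_1-q_2|\ln2\le b_1\ln2$.

Notice that, for $s<n$, there is \emph{exactly one} node at which $p_s$ ends a child other than the last one, namely the lowest common ancestor of $p_s$ and $p_{s+1}$. For $s=n$ there is none.

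\begin{theorem}\label{th:red}
For $m\ge3$, every balanced $m$-ary code satisfies
$$R\le1-\frac{1-p_1}{2\ln m}.$$
\end{theorem}
\begin{proof}
Give item $p_s$ the budget $\beta_s=p_s\ln m-p_{s+1}/2$, where $p_{n+1}=0$. The budgets add up to $\ln m-(1-p_1)/2$, and $\beta_s\ge(\ln3-\frac12)p_s\ge\kappa p_s$. We show that they pay for all terms of (\ref{eq:chain}).

By Lemma~\ref{le:node}, a full node is paid for by its first $m-1$ children. We charge $\beta_s$ to each such child that is a single item $p_s$, and $\kappa p_s$ to the last item $p_s$ of each composite one.

Let a short node $v$ consist of $p_r,\dots,p_s$, and put $W=p_{r+1}+\dots+p_s$. Then $W\ge p_s\ge p_{s+1}$, so $\sum_{t=r}^s\beta_t\ge\sum_{t=r}^sp_t\ln m-W$. By Lemma~\ref{le:f}(c),
$$f(\q^v)\le\sum_{t=r}^s\beta_t-\kappa W\le\sum_{t=r}^s\beta_t-\kappa p_s.$$
We charge $\beta_t$ to $p_t$ for $r\le t<s$, and $\beta_s-\kappa p_s$ to $p_s$.

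Consider any item $p_s$. If it is not the last child of its parent, it pays $\beta_s$ to its parent and nothing else. Otherwise, it pays at most $\beta_s-\kappa p_s$ to its parent, and $\kappa p_s$ to at most one other node. No budget is exceeded.
\end{proof}

\begin{corollary}\label{cor:conj}
Let $m,n\ge2$. If $n^n>m$, and in particular if $n\ge m$, every balanced $m$-ary code has $R<1-p_n$. On the uniform source, $R=1-p_n$ if $n^n=m$, and $R>1-p_n$ if $n^n<m$.
\end{corollary}
\begin{proof}
If $n<m$, all codewords have length one. The source is a mixture in which the uniform distribution has weight $np_n$. By concavity of the entropy, $R\le1-p_n\log_m(n^n)$, with equality for the uniform source. This proves all claims for $n<m$.

If $n\ge m\ge4$, then $1-p_1\ge(m-1)p_n>2p_n\ln m$, and Theorem~\ref{th:red} applies.

Let $m\le3$. If a node of weight $w$ and last item $b$ has only leaves as children, Lemma~\ref{le:f}(c) gives $f\le w\ln m-2b\ln2<(w-b)\ln m$. There is at least one such node. All other internal nodes are full and obey (\ref{eq:crude}). Adding up in (\ref{eq:chain}), we get $R<p_1+\dots+p_{n-1}$.
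\end{proof}

\subsection{The asymptotic redundancy}
Fix $m\ge2$. In this subsection, the constants in $O(\cdot)$ depend only on $m$. Define $g$ on $(0,\infty)$ by $g(mx)=g(x)$ and
$$g(x)=\min\{1,\,2-2/x\}-\log_mx\qquad(1\le x\le m).$$
As a function of $\ln x$, the expression on the right is concave, vanishes at both endpoints, and has slope in $[-2,2]$. Hence $0\le g\le1$ and
\begin{equation}\label{eq:lip}
|g(x)-g(x')|\le2|\ln(x/x')|.
\end{equation}

Consider a balanced code and an integer $N\ge m$. A \emph{cell} is a maximal node with at most $N$ items. For a cell $v$, let $n_v,w_v,d_v$ be its number of items, its weight and its depth. Let $R_v$ be the redundancy of its subtree under the conditional distribution. By the above results, $0\le R_v\le1$. The cells partition the items and all their proper ancestors are full, so $\sum_vm^{-d_v}=1$.

Put $p_t=0$ for $t>n$. A cell with first item $p_s$ is \emph{good} if $p_{s+N}>(1-1/N)p_s$, and \emph{bad} otherwise. A bad cell weighs at most $Np_s\le N^2(p_s-p_{s+N})$. Therefore
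\begin{equation}\label{eq:bad}
\sum_{v\ {\rm bad}}w_v\le N^3p_1.
\end{equation}

\begin{lemma}\label{le:cell}
Every good cell $v$ has $n_v\ge N/(6m)$ and $R_v=g(n_v)+O(1/N)$.
\end{lemma}
\begin{proof}
Let $p_s$ be the first item of $v$. Since $p_{s+N}>0$, the cell is not the root, and its parent has more than $N$ items. An earlier sibling $B_i$ of $v$ satisfies
$$(|B_i|-1)b_i\le q_i-b_i\le w_v\le n_vb_i.$$
So at most $m(n_v+1)$ items of the parent precede $p_s$. By (\ref{eq:bal}), $v$ and each of its later siblings weigh at most $(n_v+1)p_s$. If together they have $t$ items, the first $\min\{t,N\}$ of these are at least $p_s/2$, whence $\min\{t,N\}\le2m(n_v+1)$. It follows that $N\le3m(n_v+1)\le6mn_v$.

All items of $v$ lie in $((1-1/N)p_s,\,p_s]$. If two siblings below $v$ had $c$ items and at least $c+2$ items, their weights would differ by more than $(2-(c+2)/N)p_s\ge p_s$, against (\ref{eq:bal}). So the sizes of siblings differ by at most one.

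Write $n_v=xm^k$ with $1\le x<m$, and let $A=\lfloor x\rfloor$. By induction on $j\le k$, each node $j$ levels below $v$ has between $Am^{k-j}$ and $(A+1)m^{k-j}$ items. Thus there are $m^k$ nodes at level $k$, each with $A$ or $A+1\le m$ items. Consequently, a fraction $\theta=\min\{1,2-2/x\}$ of the items lies $k+1$ levels below $v$, and the rest lies $k$ levels below. All conditional probabilities are within a factor $1-1/N$ of $1/n_v$. The average length is therefore $k+\theta+O(1/N)$, and the entropy in base $m$ is $k+\log_mx+O(1/N)$.
\end{proof}

\begin{theorem}\label{th:asym}
For fixed $m\ge2$, every balanced $m$-ary code satisfies
$$R=\sum_{i=1}^np_i\,g(1/p_i)+O\bigl(p_1^{1/8}\bigr).$$
\end{theorem}
\begin{proof}
Let $\varepsilon=p_1^{1/4}$ and $N=\max\{m,\lceil1/\varepsilon\rceil\}$. By (\ref{eq:bad}), the bad cells weigh $O(\varepsilon)$ in total. We have
$$R=\frac D{\ln m}+\sum_vw_vR_v,\qquad D=\sum_vw_v\ln(w_vm^{d_v}),$$
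with sums over the cells. Here $D$ is the part of (\ref{eq:chain}) due to the proper ancestors of cells. By (\ref{eq:crude}), $D/\ln m$ is at most the sum of the last items of the cells. This is at most $\sum_vw_v/n_v$, which is $O(\varepsilon)$ by Lemma~\ref{le:cell}. Using $\ln x\le x-1$ and Pinsker's inequality,
\begin{align}
\sum_vw_v|\ln(w_vm^{d_v})|&\le D+2\sum_v(m^{-d_v}-w_v)^+\nonumber\\
&\le D+\sqrt{2D}=O(\sqrt\varepsilon).\label{eq:pinsker}
\end{align}
Let $p_i$ belong to a good cell $v$. Then $g(1/p_i)=g(m^{-d_v}/p_i)$ and $\ln(w_v/p_i)=\ln n_v+O(\varepsilon)$. By (\ref{eq:lip}) and Lemma~\ref{le:cell},
$$|g(1/p_i)-R_v|\le2|\ln(w_vm^{d_v})|+O(\varepsilon).$$
In a bad cell the left side is at most $1$. Multiplying by $p_i$, adding up and using (\ref{eq:pinsker}) gives the claim.
\end{proof}

\begin{corollary}\label{cor:lim}
Fix $m\ge3$ and a strictly Schur-convex criterion. As $\varepsilon\to0$, the supremum of $R$ over the sources with $p_1\le\varepsilon$ tends to $1-\log_m2$.
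\end{corollary}
\begin{proof}
Since $\ln m>1$, the function $g$ increases on $[1,2]$ and decreases on $[2,m]$. Its maximum is $g(2)=1-\log_m2$. This value is the redundancy of the uniform source on $2m^k$ symbols, for every $k$.
\end{proof}

\section{The hardness of the splitting step}\label{sec:hard}
We reduce {\sc Max-Cut} to the minimization of (\ref{eq:gamma}). Each vertex will own a stretch of the list whose cuts can be shifted together, to the left or to the right. Distant stretches interact because $\Gamma$ compares every pair of blocks. We first describe the displacements of the cuts, and then build a sorted list that realizes them.

Let $G$ be a loopless multigraph with vertices $1,\dots,\nu$ and edge multiset $E$. Let $k_v$ be the number of edges joining $v$ to smaller vertices, and put
\begin{gather*}
M=5\nu+2|E|-1,\qquad T=200M^3,\\
u_v=7M-v,\qquad\alpha_v=\deg(v)+1.
\end{gather*}

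We arrange $M$ \emph{slots} in a row. The row consists of \emph{gadgets} $1,\dots,\nu$ in this order, with one slot, an \emph{anchor}, between consecutive gadgets. The first and last slots of a gadget are its \emph{switches}, and its other slots are \emph{probes}. Slot $i$ has a \emph{level} $\ell_i$ and a \emph{shift} $s_i$, both zero for switches and anchors. Probes come in pairs. A pair of type $(\ell,s,d)$ has one probe with level and shift $(\ell,s)$ and one with $(-\ell,-s)$, and both have \emph{step} $d$. For each vertex $v$ we create the following pairs, placed in any order within their gadgets:
\begin{itemize}
\item one pair of type $(v,0,k_v+1)$, in gadget $v$;
\item for $j=1,\dots,k_v$, one pair of type $(u_v,\,2j-1-k_v,\,1)$, in gadget $h$, where $\{h,v\}$ is the $j$-th edge joining $v$ to a smaller vertex.
\end{itemize}
The steps of the probes in gadget $v$ add up to $2\alpha_v$.

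Slot $i$ lies between \emph{borders} $i-1$ and $i$. Each of the borders $0,\dots,M$ touches exactly one gadget. The first and last borders of a gadget are \emph{outer}, and the others are \emph{inner}. For a border $i$ of gadget $v$, let
$$\rho_i=u_v,\qquad r_i=T\rho_i+\eta_i.$$
Here $\eta$ equals $\alpha_v+1$ at the first border of the gadget, drops by $1$ across a switch, and drops by the step across a probe. Thus $\eta$ equals $\alpha_v$ at the first inner border and $-\alpha_v$ at the last inner border. Finally, let $\gamma_i=T\ell_i+s_i$. Since $|\eta_i|,|s_i|\le M$ and $6M\le u_v<7M$, we have
$$r_0>r_1>\dots>r_M\ge\frac{r_0}2,\qquad|\gamma_i|\le r_0,\qquad\sum_i\gamma_i=0.$$

An integer vector $\x=(x_0,\dots,x_M)$ is \emph{admissible} if $x_0=x_M=0$, all $|x_i|\le6M$, and $x_i$ is even at outer borders and odd at inner ones. It is \emph{canonical} if it vanishes at all outer borders and has a common value $\sigma_v\in\{-1,1\}$ at the inner borders of each gadget $v$. We define
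\begin{align*}
y_i(\x)&=\gamma_i+x_ir_i-x_{i-1}r_{i-1}\qquad(1\le i\le M),\\
J(\y)&=5M\sum_{i=1}^M|y_i|+\Gamma(\y).
\end{align*}
Thus $J(\y)$ is the value of $\Gamma$ on $\y$ padded with $5M$ zeros.

\begin{lemma}\label{le:list}
Let $m=6M$. One can build in polynomial time a list of integers, of sum $M^{O(1)}$, such that each admissible $\x$ gives an $m$-split with $\Gamma(\q)=J(\y(\x))$, and every balanced $m$-split arises in this way.
\end{lemma}
\begin{proof}
Let $C=5r_0^2$ and $P_i=iC+\sum_{j\le i}\gamma_j$, so that $P_0=0$ and $P_M=MC$. For each border $i$, mark those points $P_i+xr_i$ of $[0,MC]$ for which $|x|\le6M+1$ and $x$ is an integer of the parity required at $i$. Consecutive marks of this group are $2r_i$ apart.

The gap between groups $i-1$ and $i$ is an integer, and it is at least $C-(12M+3)r_0\ge(2r_i)^2$. Any integer not smaller than $e^2$ can be written as $ae+b=b(e+1)+(a-b)e$ with $0\le b<e\le a$. We can therefore fill the gap with pieces of length $2r_i+1$ followed by pieces of length $2r_i$. Now $[0,MC]$ is divided into pieces whose lengths are non-increasing and at most $2r_0<C$. Our list consists of $5M$ items equal to $C$, followed by these lengths. Its sum is $mC$.

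Given an admissible $\x$, make the first $5M$ items singletons and cut the rest at the points $P_i+x_ir_i$. The last $M$ blocks weigh $C+y_i(\x)$, so $\Gamma(\q)=J(\y(\x))$.

Conversely, take a balanced split. If its first composite block $B_i$ had $i\le5M$, then $q_i>q_i-b_i\ge C$. All earlier blocks would weigh $C$ and, by (\ref{eq:bal}), all later ones at least $C$. This exceeds the total $mC$. Hence the first $5M$ blocks are singletons. The other $M$ blocks have average weight $C$ and pairwise differences at most $2r_0$, so each is within $2r_0$ of $C$. The $i$-th of them ends within $3Mr_0\le6Mr_i$ of $P_i$. In that range the only endpoints of pieces are the marks of group $i$. So the split comes from an admissible vector.
\end{proof}

\begin{lemma}\label{le:canon}
Every admissible $\x$ that minimizes $J(\y(\x))$ is canonical.
\end{lemma}
\begin{proof}
We isolate the terms of order $T$ by setting
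$$\bar y_i(\x)=\ell_i+x_i\rho_i-x_{i-1}\rho_{i-1}.$$
Then $|y_i-T\bar y_i|\le13M^2$. Since $J$ is positively homogeneous and $6M$-Lipschitz in each coordinate,
\begin{equation}\label{eq:coarse}
|J(\y(\x))-TJ(\bar\y(\x))|\le78M^4.
\end{equation}
Let $\x^*$ be the canonical vector with all $\sigma_v=1$, and let $\cc=\bar\y(\x^*)$. Then $c_i=0$ at anchors, $|c_i|=u_v$ at the switches of gadget $v$, and $|c_i|<u_v$ at its probes.

Fix an admissible $\x$ and put $z_i=(x_i-x_i^*)/2$. These are integers with $|z_i|\le3M$ and $z_0=z_M=0$, and
$$\bar y_i=c_i+2z_i\rho_i-2z_{i-1}\rho_{i-1}.$$
Let $\Delta_i=|\bar y_i|-|c_i|$, and define functions of a real variable $t$ by
$$\chi_i(t)=\one[t<\bar y_i]-\one[t<c_i],\qquad\varphi_i(t)=z_i\one[\,|t|<\rho_i\,].$$
We claim that, in the norm of $L^1(\mathbb R)$,
\begin{equation}\label{eq:local}
\|\chi_i-\varphi_i+\varphi_{i-1}\|\le4\Delta_i.
\end{equation}
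Write $\delta=z_i-z_{i-1}$ and $u=\rho_i$.

\noindent{\em Case 1.} Slot $i$ belongs to a gadget.

Here $\rho_{i-1}=u$, $\bar y_i=c_i+2\delta u$ and $|c_i|\le u$. If $\delta=0$, both sides of (\ref{eq:local}) vanish. If $|\delta|=1$ and $\delta c_i<0$, the left side and $\Delta_i$ both equal $2(u-|c_i|)$. In all other cases $\Delta_i\ge|\delta|u$, while the left side is at most $\|\chi_i\|+\|\varphi_i-\varphi_{i-1}\|=4|\delta|u$.

\noindent{\em Case 2.} Slot $i$ is an anchor.

Here $\rho_{i-1}=u+1$, and
\begin{gather*}
\|\chi_i\|=\Delta_i=|2\delta u-2z_{i-1}|,\\
\|\varphi_i-\varphi_{i-1}\|=2|\delta|u+2|z_{i-1}|.
\end{gather*}
If $\delta=0$, the second norm equals $\Delta_i$. Otherwise, since $2|z_{i-1}|\le6M\le u$, we have $\Delta_i\ge|\delta|u$ and the second norm is at most $3|\delta|u$. This proves (\ref{eq:local}).

In particular, all $\Delta_i$ are non-negative integers. Let $\Delta$ be their sum, and suppose that $\Delta=0$. By Case 2, $z$ vanishes on both sides of each anchor, so $\x$ vanishes at all outer borders. By Case 1, $\delta=0$ at each probe, so $\x$ is constant on the inner borders of each gadget $v$. This constant is $\pm1$, because $|\bar y_i|=u_v$ at the first switch. Hence $\Delta\ge1$ unless $\x$ is canonical.

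Let $N_\y(t)$ be the number of coordinates of $\y$ larger than $t$. When we add up the functions in (\ref{eq:local}), the terms $\varphi_i$ cancel, and we obtain $\|N_{\bar\y}-N_\cc\|\le4\Delta$. Moreover,
$$\Gamma(\y)=\int_{\mathbb R}N_\y(t)\,(M-N_\y(t))\,dt,$$
and $a\mapsto a(M-a)$ is $M$-Lipschitz on $[0,M]$. Thus $\Gamma(\bar\y)\ge\Gamma(\cc)-4M\Delta$, and so $J(\bar\y)\ge J(\cc)+M\Delta$. If $\x$ is not canonical, (\ref{eq:coarse}) now gives
$$J(\y(\x))-J(\y(\x^*))\ge TM-156M^4>0.\qedhere$$
\end{proof}

\begin{lemma}\label{le:cut}
There is a number $J_0$ such that every canonical $\x$ satisfies
$$J(\y(\x))=J_0+2\sum_{\{h,v\}\in E}\sigma_h\sigma_v.$$
\end{lemma}
\begin{proof}
We compute $\Gamma$ on $\y(\x)$ padded with $5M$ zeros. The anchors give further zeros. All other entries come in couples:
\begin{itemize}
\item $\pm Tu_v+\sigma_v\alpha_v$, from the switches of gadget $v$;
\item $\pm(T\ell+s)-\sigma_hd$, from a pair of type $(\ell,s,d)$ in gadget $h$.
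\end{itemize}
Each entry is within $M$ of a multiple $T\ell$ of $T$, and we place it in \emph{cluster} $\ell$. The sizes of the clusters do not depend on $\sigma$, and clusters $\ell$ and $-\ell$ have the same size.

Let $\omega(\ell)$ be the number of entries in clusters below $\ell$ minus the number in clusters above $\ell$. Since $T>2M$, the distances between entries of different clusters add up to the sum of all entries, each multiplied by the value of $\omega$ at its cluster. The function $\omega$ is odd. The two entries of a couple lie in opposite clusters, and their difference does not depend on $\sigma$. So this sum does not depend on $\sigma$.

It remains to add the distances inside the clusters. Cluster $0$ contains only zeros, and clusters $\pm v$ have one entry each. Up to translation, cluster $\pm u_v$ consists of $\sigma_v\alpha_v$ and of one entry $\pm s-\sigma_h$ for each edge $\{h,v\}$ with $h<v$, where $s$ is the shift assigned to that edge. Two such edges have $|s-s'|\ge2\ge|\sigma_h-\sigma_{h'}|$. Their distances in the two clusters add up to
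$$|s-s'-\sigma_h+\sigma_{h'}|+|s'-s-\sigma_h+\sigma_{h'}|=2|s-s'|,$$
which does not depend on $\sigma$. Finally, since $|s|+1\le k_v\le\alpha_v$, the distances between an edge and the switch add up to
$$|\sigma_v\alpha_v-s+\sigma_h|+|\sigma_v\alpha_v+s+\sigma_h|=2\alpha_v+2\sigma_h\sigma_v.$$
Summing over the edges proves the lemma.
\end{proof}

We use two known facts. {\sc Max-Cut} on multigraphs is NP-complete, by reductions from 3-SAT of linear size \cite[Ch.~9]{Pap}. Consequently, by the sparsification lemma \cite{IPZ}, it cannot be solved in time $2^{o(\nu+|E|)}$ unless ETH fails.

\begin{theorem}\label{th:hard}
Given a non-increasing list of $n$ positive integers, an integer $m\le n$ and a threshold $K$, it is strongly NP-complete to decide whether some $m$-split has $\Gamma(\q)\le K$. On inputs of size $I$, an optimal split can be found in time $3^mI^{O(1)}$. Unless ETH fails, it cannot be found in time $2^{o(m)}I^{O(1)}$.
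\end{theorem}
\begin{proof}
Membership in NP is clear. By Lemmas \ref{le:bal}, \ref{le:list}, \ref{le:canon} and \ref{le:cut}, the minimum of $\Gamma$ over the $m$-splits of our list is
$$J(\y(\x^*))-4\cdot{\rm maxcut}(G).$$
The first term is computable in polynomial time, all numbers are polynomially bounded, and $m=O(\nu+|E|)$. This gives both hardness statements.

For the algorithm, Lemma~\ref{le:bal} allows us to consider only balanced splits. There are at most $n$ choices of $B_m$. Once $B_m$ and $B_1,\dots,B_{i-1}$ are fixed, the condition $q_i-b_i\le q_m\le q_i+a_{i+1}$ leaves at most three positions for the end of $B_i$, because the prefix sums of the list are strictly increasing. Hence it suffices to evaluate $\Gamma$ on at most $n3^m$ splits.
\end{proof}

The root of a Fano tree displays an optimal split. So, when $m$ is part of the input, constructing the code of \cite{KLMM} is NP-hard. The maximum entropy rule of \cite{CV} takes $O(n^2m)$ operations per node and obeys the same bounds, Theorem~\ref{th:red} and Corollary~\ref{cor:conj}. By Theorem~\ref{th:asym}, for fixed $m$ the average lengths of the two codes differ by $O(p_1^{1/8})$.

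\end{document}
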